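# Hiding Is Not Binding: The Limits of Oblivious Audits against Blind Model Providers

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider who recognizes the queries of a fairness audit can alter a few answers and pass. Godinot, Azogagh, Ferry and Gambs (2026) counter this with verifiable Private Information Retrieval (PIR), which both hides the queries and binds the provider to one table of labels. We determine how much each of these two properties can achieve. Consider a joint audit of demographic parity over $r$ protected attributes, with tolerance $\varepsilon$ and $k$ trusted labels. Up to logarithmic factors, the optimal number of queries is $\sqrt r/\varepsilon^2+r/(k^2\varepsilon^4)$ when the queries are visible, $\sqrt r/\varepsilon^2+r/(k^3\varepsilon^4)$ when they are only hidden, and $\sqrt r/\varepsilon^2$ when the provider is bound. The advantage of their protocol can therefore be polynomial, but hiding alone cannot deliver all of it. The main step is a non-signaling attack that tailors its flips to an audit set it never learns. The attack defeats every adaptive auditor and is compatible with query privacy relative to an oracle.

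## 1 Introduction

External audits of machine learning models usually rely on answers supplied by the party under scrutiny. The auditor can compare a few of these answers, called *canaries*, with the behavior of the deployed system. Canaries are expensive, so a good protocol forces a deceptive provider to falsify many answers.

Godinot et al. (2026) propose such a protocol, RESPIR. The provider labels a large candidate set $C$, and the auditor privately retrieves the labels of an audit set $S\subset C$. In their experiments, which treat one protected attribute at a time, this roughly doubles the probability of detection. They attribute the gain to the provider's ignorance of $S$.

Their analysis also uses a second fact: all answers come from one table, fixed in advance. Their verifiable PIR scheme enforces this with a commitment. The distinction matters for the private-inference audits that they discuss as a stronger alternative, where verification is a separate cost. It is tempting to omit verification, on the grounds that a provider who cannot see $S$ cannot adapt to it.

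We show that this reasoning fails, and we measure by how much. Our contributions are the following:

- We construct a provider that learns nothing about $S$, yet correlates its flips so that an unfair model appears to toss fair coins. Every audit needs $\tilde\Omega(r/(k^3\varepsilon^4))$ queries to stop it (Theorem 3).
- We give a matching audit that relies only on query privacy (Theorem 2).
- We prove matching bounds for visible queries and for committed providers (Theorem 1). At constant tolerance, an audit with $\tilde O(\sqrt r)$ queries needs about $r^{1/4}$ canaries in the clear, about $r^{1/6}$ with hiding alone, and only $O(\sqrt{\log |C|})$ with a commitment.

**Outline.** Section 2 discusses earlier work. Section 3 defines the auditing game, states the three bounds and treats visible queries. Section 4 presents the protocol and the attack for hidden queries. Section 5 discusses scope and open questions.

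## 2 Background & Related Work

### 2.1 Audits and Canaries

Manipulation of fairness audits has been studied through restricted model classes (Yan and Zhang 2022), private prior knowledge (Garcia Bourrée et al. 2025) and limited audit budgets (Verma, Manisha and Gujar 2026). Spot-checking a prover's labels appears in Goldwasser et al. (2021). Couteau, Melissaris and Paris (2026) show that $\Theta(1/\varepsilon)$ trusted labels and $\Theta(1/\varepsilon^2)$ prover labels are optimal for verifying a single rate. Their protocols send the sample in the clear, so to find large gains from hiding we turn to metrics that involve many rates.

### 2.2 Related Work on Restricted Adversaries

We draw on three lines of work.

*(1) Oblivious and adaptive contamination.* Blanc and Valiant (2024) prove that adversaries who see a sample and adversaries who do not are equivalent up to polynomial factors. Closest to our bounds is Gaussian mean testing in dimension $r$, with separation $\varepsilon$ and corruption rate $\eta$. Its adaptive sample complexity is $\tilde\Theta(\sqrt r/\varepsilon^2+r\eta^2/\varepsilon^4)$ (Narayanan 2022), and our bound for visible queries is the analogue for label flips. Canonne et al. (2023) determine the oblivious complexity, which includes a term $r\eta^3/\varepsilon^4$. We borrow their split of a quadratic statistic into clean, mixed and corrupted pairs. Their lower bound relies on inserting feature vectors of the adversary's choice. Our provider can only flip labels, and Theorem 1 shows that flips fixed in advance produce no such term.

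*(2) Non-signaling strategies.* Dwork et al. (2004) observed that independently encrypted queries force answers to be non-signaling, which is weaker than coming from a table. Dodis et al. (2016) built encryption schemes that exhibit the difference. Proof systems can withstand such provers by querying suitably encoded data (Kalai, Raz and Rothblum 2014; Kalai and Rothblum 2015). We study audits that retrieve raw labels. To our knowledge, non-signaling adversaries have not previously been analyzed as a model of statistical contamination.

*(3) Local distributions.* Our attack uses Gaussian vectors that exist only on small subsets, as in the Sherali–Adams constructions of Charikar, Makarychev and Makarychev (2009). Its analysis uses signed measures, which Chiesa, Manohar and Shinkar (2018) applied to non-signaling functions.

### 2.3 Private Information Retrieval

PIR lets a client read an entry of a server's table while concealing the index. Privacy says nothing about whether a malicious server uses the same table for all queries, or any table at all. Verifiable schemes such as VeriSimplePIR (de Castro and Lee 2024), which RESPIR uses, add that guarantee.

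## 3 The Multi-Attribute Auditing Game

We first define the metric and the providers, and then bound what an audit can do in the clear.

### 3.1 Auditing Many Protected Attributes

The candidate set $C$ has $N$ points. Each point $x$ has a public vector $A(x)\in\{\pm1\}^r$ of protected attributes. For a model $h:C\to\{\pm1\}$, let
$$d(h)=\frac1N\sum_{x\in C}h(x)A(x).$$
If attribute $j$ splits $C$ evenly, then $d_j(h)$ is its demographic parity gap. We audit the Euclidean norm $\|d(h)\|$, which captures discrimination spread thinly over many attributes. For balanced, uncorrelated attributes, its square is the variance of the decision that they linearly explain (cf. Komiyama et al. 2018).

We call $h$ *fair* if $\|d(h)\|\le\varepsilon$ and *unfair* if $\|d(h)\|\ge2\varepsilon$. Throughout, $r$ is sufficiently large and
$$0<\varepsilon\le 1/8,\qquad (r/\varepsilon^2)^3\le N\le e^{\sqrt r},\qquad \Lambda:=\ln N.$$
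The symbol $\lesssim$ hides absolute constants, tildes hide powers of $\Lambda$, and $o(1)$ refers to $r\to\infty$. The absolute constants $c$ and $K$ are sufficiently small and sufficiently large, respectively.

Let $W(x,x')=\langle A(x),A(x')\rangle/r$ for $x\ne x'$, and let $W(x,x)=0$. Write $W_T$ for the principal submatrix on $T\subseteq C$. Since $I+W_T$ is a Gram matrix, $W_T\succeq-I$.

**Definition 1.** Let $\delta(s)=K_0(\sqrt{s\Lambda/r}+s\Lambda/r)$, for a fixed absolute constant $K_0\ge1$. The set $C$ is *spread* if
$$\|W_T\|\le\delta(|T|)\ \text{ for all }T\subseteq C,\qquad \frac1N\sum_xA(x)A(x)^\top\preceq2I .$$

For large enough $K_0$, uniformly random attributes are spread with probability $1-o(1)$. Indeed, an $a\times b$ matrix $M$ of independent signs satisfies $\|M^\top M/a-I\|\lesssim\max(\eta,\eta^2)$, where $\eta=(\sqrt b+t)/\sqrt a$, with probability at least $1-2e^{-t^2}$ (Vershynin 2018, Theorem 4.6.1 and its proof). For the first condition, take $(a,b,t^2)=(r,|T|,3|T|\Lambda)$ and a union bound. For the second, take $(N,r,r)$.

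From now on $C$ is any spread set. In particular, every entry of $W$ has absolute value at most $\beta:=\delta(2)\lesssim\sqrt{\Lambda/r}=o(1)$.

### 3.2 Three Kinds of Provider

An *$(n,k)$-audit*, with $k\le n$, requests at most $n$ labels from the provider. It may be randomized and adaptive. At any time, it may secretly compare an answer it has received with the true label, at most $k$ times in total. This includes canaries planted in a random sample. The provider knows $h$ and the audit, but not the auditor's coins.

- A **sighted** provider sees each batch of queries before answering it.
- A **blind** provider is non-signaling. It assigns a law on answers $(y_1,\dots,y_n)$ to each query sequence $(x_1,\dots,x_n)$. For every $I\subseteq[n]$, the law of $(y_i)_{i\in I}$ must depend only on $(x_i)_{i\in I}$. Taking $I$ to be a prefix shows how it answers adaptive queries.
- A **committed** provider answers from a table chosen before the audit, as in RESPIR.

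Each class contains the next. Section 4.2 relates blindness to PIR.

An audit is *correct* against a class if a truthful provider with a fair model passes with probability at least $2/3$, and any provider in the class with an unfair model passes with probability at most $1/3$. Let $n_{\rm sighted}$, $n_{\rm blind}$ and $n_{\rm com}$ be the least $n$ for which a correct $(n,k)$-audit exists.

**Theorem 1 (The value of hiding and of binding).** *If $K\sqrt\Lambda/\varepsilon\le k\le\sqrt r/\varepsilon^2$, then*
$$
\begin{aligned}
\frac{\sqrt r}{\varepsilon^2\Lambda}+\frac{r}{k^2\varepsilon^4\Lambda^2}&\ \lesssim\ n_{\rm sighted}\ \lesssim\ \frac{\sqrt r}{\varepsilon^2}+\frac{r\Lambda^2}{k^2\varepsilon^4},\\
\frac{\sqrt r}{\varepsilon^2\Lambda}+\frac{r}{k^3\varepsilon^4\Lambda^3}&\ \lesssim\ n_{\rm blind}\ \lesssim\ \frac{\sqrt r}{\varepsilon^2}+\frac{r\Lambda}{k^3\varepsilon^4},\\
\frac{\sqrt r}{\varepsilon^2\Lambda}&\ \lesssim\ n_{\rm com}\ \lesssim\ \frac{\sqrt r}{\varepsilon^2}.
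\end{aligned}
$$

*Proof.* The upper bounds are Theorem 2. The lower bounds combine Proposition 1 and Theorem 3. ∎

### 3.3 Manipulating a Visible Audit

All our lower bounds use the same random model. Let $\alpha=8\varepsilon\le1$, draw $w\sim\mathcal N(0,I_r)$, and set
$$\gamma_x=\alpha\langle w,A(x)\rangle/\sqrt r,\qquad\text{so that}\qquad \operatorname{Cov}(\gamma)=\alpha^2(I+W).$$
Given $w$, the labels $h(x)$ of the *planted model* are independent signs with means $\frac12\sin\gamma_x$.

**Lemma 1.** *With probability $1-o(1)$, a uniformly random model is fair and the planted model is unfair.*

*Proof.* A uniformly random model has $\mathbb E\|d(h)\|^2=r/N=o(\varepsilon^2)$.

For the planted model, let $X=\langle d(h),w\rangle/\sqrt r$ and $f(z)=\frac12z\sin(\alpha z)$. Then $\mathbb E[X\mid w]=\frac1N\sum_xf(\gamma_x/\alpha)$, so $\mathbb EX=\frac\alpha2e^{-\alpha^2/2}>2.4\varepsilon$. Gebelein's inequality (1941) states that standard normals $G,G'$ with joint Gaussian law and correlation $\rho$ satisfy $|\operatorname{Cov}(f(G),f(G'))|\le|\rho|\operatorname{Var}f(G)$. Since $\mathbb Ef(G)^2\le\alpha^2$,
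$$\operatorname{Var}X\le 1/N+(1/N+\beta)\alpha^2=o(\varepsilon^2).$$
Finally, $\|d(h)\|\ge X\sqrt r/\|w\|$, and $\|w\|/\sqrt r\to1$ in probability. ∎

Fix the auditor's coins and consider its *trusting run*, in which every canary check is reported as successful. Our providers answer repeated queries consistently, so we may assume that this run requests exactly $n$ distinct points. It is then a decision tree, with $x_t$ determined by $y_1,\dots,y_{t-1}$. Each leaf $y\in\{\pm1\}^n$ has a set $J(y)$ of at most $k$ checked positions. Let $Y$ be the set of accepting leaves.

The real audit follows the trusting run until a check exposes a flip. A truthful provider with a uniformly random model passes with probability $2^{-n}|Y|$. For a correct audit, Lemma 1 shows that this averages to at least $2/3-o(1)$ over the coins. To rule out correctness, it therefore suffices to give a provider for the planted model such that, for every tree,
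$$\Pr\big(y\in Y\text{ and no answer in }J(y)\text{ is flipped}\big)\ \ge\ 2^{-n}|Y|-0.1.\tag{1}$$
The provider may know the randomness that generated $h$. By averaging, some fixed value of that randomness gives an unfair model that passes with probability above $1/2$.

**Proposition 1 (Visible audit manipulation).**

*(a) If $k\ge1$ and $n\le cr/(k^2\varepsilon^4\Lambda^2)$, no $(n,k)$-audit is correct against sighted providers.*

*(b) If $n\le c\sqrt r/(\varepsilon^2\Lambda)$, no $(n,k)$-audit is correct, even against providers who never flip a label.*

The proof is in Appendix A. The sighted provider subtracts from each latent score the part that the earlier scores predict. This strategy signals, because whether an answer is flipped depends on the other queries.

## 4 Oblivious Auditing without Commitment

### 4.1 The Protocol

The audit combines canaries with the standard unbiased estimator of a squared norm, used in a similar setting by Kong and Valiant (2018).

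> **Algorithm 1: Quadratic audit with $n=\ell+k$ queries**
>
> 1. Draw $x_1,\dots,x_n$ independently and uniformly from $C$. Request their labels $y_1,\dots,y_n$ in one batch.
> 2. Draw a uniformly random $k$-subset $J\subset[n]$. Return `Fail` if $y_i\ne h(x_i)$ for some $i\in J$.
> 3. Over the $\ell$ positions outside $J$, compute $U=\frac1{\ell(\ell-1)}\sum_{i\ne j}y_iy_j\langle A(x_i),A(x_j)\rangle$.
> 4. Return `Pass` if $U\le2\varepsilon^2$, and `Fail` otherwise.

**Theorem 2 (Soundness).** *Let $K\sqrt\Lambda/\varepsilon\le k\le\sqrt r/\varepsilon^2$ and $\ell=\lceil K(\sqrt r/\varepsilon^2+\ell_0)\rceil$. Algorithm 1 is correct against*

- *committed providers, for $\ell_0=0$;*
- *blind providers, for $\ell_0=r\Lambda/(k^3\varepsilon^4)$;*
- *sighted providers, for $\ell_0=r\Lambda^2/(k^2\varepsilon^4)$.*

The proof is in Appendix B. A sighted provider can align its flips with the sampling noise of the unflipped points. Blindness prevents this, even after the canaries have passed. It does not prevent the flipped points from aligning with one another, which is what the attack of Section 4.3 exploits.

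### 4.2 What Query Privacy Guarantees

The blind case of Theorem 2 holds against efficient providers for any private PIR scheme whose queries are generated independently of one another. The reduction is at the end of Appendix B. Here we show the converse that our attack needs.

A *consistent family of order $s$* assigns to each $T\subseteq C$ with $|T|\le s$ a law $\mathcal K_T$ on values indexed by $T$, such that $\mathcal K_T$ is the marginal of $\mathcal K_{T'}$ whenever $T\subseteq T'$. It can be read one point at a time, by conditioning on the values already read. A consistent family of labels of order $n$ defines a blind provider.

**Lemma 2 (Withheld reads).** *Let an adaptive procedure read a consistent family of order $s$. Insert extra reads at fixed points and withhold their results from the procedure. If at most $s$ points are read in total, the law of the procedure's transcript is unchanged.*

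*Proof.* Fix the procedure's coins. By the chain rule, the probability or density of a full transcript is $\mathcal K_T$ evaluated at the values read, where $T$ is the set of points read. Integrate out the values at points that only the extra reads touched, and apply consistency. ∎

**Proposition 2 (Privacy permits every consistent family).** *Relative to a stateful oracle, there is a PIR scheme with security parameter $\lambda$ and independently generated queries, with two properties. An adversary making $t$ oracle calls distinguishes queries with advantage $O(t2^{-\lambda})$. A provider can nevertheless answer $n$ queries according to any consistent family of order $n$.*

*Proof.* The oracle has four operations.

- **Query**$(x)$ draws fresh random $\lambda$-bit strings $q,s$, records $(q,s,x)$ and returns $(q,s)$. The client sends $q$ and keeps $s$.
- **Open**$(\mathcal K)$ starts a session for a consistent family of order $n$ and returns its name.
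- **Answer**$(\text{session},q)$ reads the family at the point recorded with $q$ and stores the label. It returns nothing, and serves at most $n$ calls per session.
- **Recover**$(\text{session},s)$ returns the stored label, if there is one.

The server replies with the session name. A table is a consistent family, so the scheme is correct, and the second property is immediate.

An adversary holding a challenge $q$ guesses the matching $s$ with probability $O(t2^{-\lambda})$. Otherwise, each use of the challenge is a withheld read. The limit on calls does not depend on the points. By Lemma 2, the adversary's view does not depend on the challenge point. ∎

### 4.3 Manipulation Difficulty Analysis

We now prove the main lower bound.

**Theorem 3 (Blind audit manipulation).** *If*
$$\frac1\varepsilon\le k\le n\le\frac{c\,r}{k^3\varepsilon^4\Lambda^3},$$
*then no $(n,k)$-audit is correct against blind providers. The successful provider answers from a consistent family of order $n$.*

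The attack has two ideas. First, adding independent Gaussian noise $\xi$ with covariance $vI-\alpha^2W$ makes the scores $\gamma_x+\xi_x$ independent. For small $v$, this matrix is not positive semidefinite on $C$, so no table of such noise exists. It is positive definite on every small subset, which is enough for a blind provider.

Second, the provider applies the correction to only a fraction $p$ of its answers, and amplifies it by $1/p$. The noise is then needed on only about $pn$ points, which permits a smaller $v$.

*Proof.* **Parameters.** Set
$$p=\frac1{100k},\qquad m=\Big\lceil\frac{3n}k\Big\rceil,\qquad\tau=\sqrt{12\Lambda},\qquad v_j=2\alpha^2\delta(2j).$$
Then $3\le m\le4n/k\le n$. The hypothesis gives $2m\Lambda/r\le8c/(k^4\varepsilon^4\Lambda^2)\le1$, so $v_m\lesssim\sqrt c/(k^2\Lambda)$. For small $c$,
$$2\tau\sqrt{v_m}\le p,\qquad v_j\le\frac jm\,v_m\le1\quad(m\le j\le n).\tag{2}$$
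For $|T|\le2j$, the eigenvalues of $v_jI-\alpha^2W_T$ lie in $[v_j/2,3v_j/2]$. The laws $\mathcal N(0,v_jI-\alpha^2W_T)$ thus form a consistent family of order $2j$, which we call *noise of level $j$*. Noise is always independent of $w$ and $h$. Define
$$\varphi_v(\gamma,\xi)=\frac12\Big(\sin\gamma+\frac{e^{v/2}\sin(\gamma+\xi)-\sin\gamma}{p}\Big),$$
so that
$$(1-p)\tfrac12\sin\gamma+p\,\varphi_v(\gamma,\xi)=\tfrac12e^{v/2}\sin(\gamma+\xi).\tag{3}$$

**The provider.** Draw $b\in\{0,1\}^n$ from the product Bernoulli$(p)$ law $\pi$, and let $|b|$ be its number of ones. If $|b|>m$, answer truthfully throughout. Otherwise, answer the $t$-th distinct query $x$ as follows.

- If $b_t=0$, return $h(x)$.
- If $b_t=1$, read $\xi_x$ from the noise of level $m$. Return a fresh random sign whose mean is $\varphi_{v_m}(\gamma_x,\xi_x)$, clipped to $[-1,1]$.

The vector $b\cdot\mathbf 1\{|b|\le m\}$ is exchangeable, and the noise is consistent. For fixed $w$ and $h$, the law of the answers on a set therefore does not depend on the order of the queries, and it restricts correctly to subsets. The provider is thus a consistent family of order $n$. It remains to prove (1).

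**A signed version of the provider.** Fix a tree. A leaf $y$ determines the points $x_1,\dots,x_n$. For every $b$, define
$$Q_b(y)=\mathbb E\Bigg[\prod_{t:b_t=0}\frac{1+\frac12y_t\sin\gamma_{x_t}}2\prod_{t:b_t=1}\frac{1+y_t\varphi_v(\gamma_{x_t},\xi_{x_t})}2\Bigg].$$
Here $\xi\sim\mathcal N(0,vI-\alpha^2W_B)$ on $B=\{x_t:b_t=1\}$, and $v$ is any value that makes this covariance positive semidefinite.

The choice of $v$ does not matter. Raising it by $a$ adds independent $\mathcal N(0,a)$ noise to each coordinate. Averaging over that noise multiplies $\sin(\gamma+\xi)$ by $e^{-a/2}$, which cancels the change in $e^{v/2}$.

For $|b|\le m$, let $P_b(y)$ be the true probability of reaching $y$ given $b$. It is given by the same formula with $v=v_m$ and $\varphi_v$ clipped.

**The signed answers are uniform.** Take $v=v_n$, so that $\xi$ is defined on all $n$ points. The variables $u_t=\gamma_{x_t}+\xi_{x_t}$ are then independent $\mathcal N(0,\alpha^2+v)$. By (3),
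$$\sum_b\pi(b)Q_b(y)=\mathbb E\prod_t\frac{1+\frac12y_te^{v/2}\sin u_t}2=2^{-n}.\tag{4}$$

**The answers do not locate the flips.** The same computation, restricted to $b_t=0$, gives $(1-p)2^{-n}(1+\frac12y_t\operatorname{Im}L_t)$, where
$$L_t=\mathbb E\Big[e^{\mathrm i\gamma_{x_t}}\prod_{s\ne t}\big(1+\tfrac12y_se^{v/2}\sin u_s\big)\Big].$$
The product is nonnegative with mean one, so $|L_t|\le1$.

Let $a_s=\operatorname{Cov}(\gamma_{x_t},u_s)=\alpha^2W(x_t,x_s)$ for $s\neq t$. For a trigonometric polynomial $f$ of these $u_s$, Gaussian characteristic functions give $\mathbb E[e^{\mathrm i\gamma_{x_t}}f(u)]=e^{-\alpha^2/2}\,\mathbb Ef(u+\mathrm ia)$. Hence
$$L_t=e^{-\alpha^2/2}\prod_{s\ne t}\Big(1+\tfrac{\mathrm i}2y_se^{-\alpha^2/2}\sinh a_s\Big).$$
The argument of $L_t$ is therefore $\sum_sy_s\theta(x_t,x_s)$, where
$$\theta(x,x')=\arctan\big(\tfrac12e^{-\alpha^2/2}\sinh(\alpha^2W(x,x'))\big),\qquad\theta(x,x)=0,\qquad|\theta|\le\alpha^2\beta .$$
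It follows that $|\operatorname{Im}L_t|\le H(y):=\max_{x\in C}|\sum_sy_s\theta(x,x_s)|$. Subtracting from (4),
$$\sum_b\pi(b)\,b_t\,Q_b(y)\le2^{-n}\big(p+H(y)\big).\tag{5}$$

For uniform $y$ and fixed $x$, the sum $\sum_sy_s\theta(x,x_s)$ is a martingale, because $x_s$ depends only on earlier answers. Azuma's inequality and a union bound over $C$ give
$$k\,\mathbb E_yH(y)\lesssim k\alpha^2\beta\sqrt{n\Lambda}\lesssim k\varepsilon^2\Lambda\sqrt{n/r}\le\sqrt{c/(k\Lambda)} .$$
So $k\,\mathbb E_yH(y)\le0.01$. Put $Z(b,y)=\mathbf 1\{y\in Y\}-\sum_{t\in J(y)}b_t$. Since $kp=0.01$, equations (4) and (5) give
$$\sum_{b,y}\pi(b)Q_b(y)Z(b,y)\ge2^{-n}|Y|-0.02.\tag{6}$$

**Back to the true provider.** Only positions with $b_t=1$ can be flipped. The probability in (1) is thus at least $\sum_{|b|\le m}\sum_y\pi(b)P_b(y)Z(b,y)$. We compare this with (6), using $|Z|\le1+|b|$ and Lemma 3 below.

The terms with $|b|\le m$ differ by at most $4(n+1)/N^2=o(1)$ in total. For $j>m$,
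$$\pi(|b|=j)\le(enp/j)^j\le\big(m/(100j)\big)^j.$$
The terms of (6) with $|b|>m$ therefore have total absolute value at most $\sum_{j\ge4}2(1+j)100^{-j}<10^{-6}$. This proves (1). ∎

**Illustrative Example.** Take $\varepsilon$ constant and $N$ polynomial in $r$. Up to logarithmic factors, Theorem 1 gives the following costs.

| Provider | Queries needed with polylogarithmically many canaries | Canaries needed with $\tilde O(\sqrt r)$ queries |
|---|---|---|
| Sighted | $r$ | $r^{1/4}$ |
| Blind | $r$ | $r^{1/6}$ |
| Committed | $\sqrt r$ | $1$ |

Hiding makes $k$ canaries as effective as $k^{3/2}$ canaries in the clear. When canaries are scarce, this saves only logarithmic factors, whereas a commitment saves a factor of about $\sqrt r$.

#### Intermediate Approximation Result

The following lemma controls the signed measure along any decision tree.

**Lemma 3.** *Let $|b|=j$. If $j\le m$, then $\sum_y|Q_b(y)-P_b(y)|\le4/N^2$. If $j>m$, then $\sum_y|Q_b(y)|\le2(j/m)^{j/2}$.*

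*Proof.* Use noise of level $j'=\max(j,m)$. Write $v=v_{j'}$, $\rho=\sqrt{j'/m}$ and $\zeta=\xi/\sqrt v$. Let $\psi(z)=(|z|/\tau-1)_+$. Since $v\le1$, (2) gives
$$|e^{v/2}\sin(\gamma+\xi)-\sin\gamma|\le\sqrt v\,(1+|\zeta|)\le2\tau\sqrt v\,(1+\psi(\zeta))\le\rho p\,(1+\psi(\zeta)).$$
Let $M_t=\max(1,|\varphi_v(\gamma_{x_t},\xi_{x_t})|)$ if $b_t=1$, and $M_t=1$ otherwise. When $b_t=1$, we obtain
$$M_t\le\rho\,(1+\psi(\zeta_{x_t})).\tag{7}$$

Write the $t$-th factor of $Q_b(y)$ as $q_t+s_t$, where $q_t\ge0$ is the clipped factor. Then $|s_t|=(M_t-1)/2$, and $q_t+|s_t|$ sums to $M_t$ over the two values of $y_t$.

Consider the process that walks down the tree, reads the noise whenever $b_t=1$, and draws $y_t$ with probability $(q_t+|s_t|)/M_t$. Write $\mathbb E'$ for its expectation. Then
$$\sum_y|Q_b(y)|\le\sum_y\mathbb E\prod_t(q_t+|s_t|)=\mathbb E'\prod_tM_t.$$
For $j\le m$, the inequality $|\prod(q_t+s_t)-\prod q_t|\le\prod(q_t+|s_t|)-\prod q_t$ similarly gives
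$$\sum_y|Q_b(y)-P_b(y)|\le\mathbb E'\prod_tM_t-1.$$

Let $B$ be the random set of $j$ points at which the process reads the noise. By (7),
$$\mathbb E'\prod_tM_t\le\rho^j\sum_{T\subseteq C,\ |T|\le j}\mathbb E'\Big[\mathbf 1\{T\subseteq B\}\prod_{x\in T}\psi(\zeta_x)\Big].$$
Fix $T$. The noise has order $2j'\ge j+|T|$, so Lemma 2 lets us read $T$ before the process starts. We may then drop the indicator, and $\zeta_T$ is a centered Gaussian vector with covariance at most $\frac32I$. Use $\psi(z)\le e^{\tau(|z|-\tau)/2}$ and sum over the $2^{|T|}$ sign patterns:
$$\mathbb E\prod_{x\in T}\psi(\zeta_x)\le\big(2e^{-\tau^2/2}e^{3\tau^2/16}\big)^{|T|}\le(2N^{-3})^{|T|}.$$
Hence $\mathbb E'\prod_tM_t\le\rho^j(1+2N^{-3})^N\le\rho^j(1+4N^{-2})$, which gives both claims. ∎

## 5 Limitations, Discussion and Conclusion

### 5.1 Applicability of the Bounds

**Audits.** The lower bounds allow any sampling rule, decision rule and number of rounds. They also allow canaries to be chosen after the answers are seen. They concern audits that request labels, and do not apply to protocols that also request commitments or proofs.

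**Candidate sets.** The bounds hold for every spread set, and hence for almost every assignment of attributes. Strongly clustered attributes may lead to different rates.

### 5.2 Discussion

The results suggest two design rules.

1. *Keep the commitment when canaries are scarce.* It is what makes $O(\sqrt r/\varepsilon^2)$ queries sufficient in that regime.
2. *Without verification, use independent keys and more canaries.* About $1/\varepsilon+(r/\varepsilon^4)^{1/6}$ canaries restore the committed rate. Independence matters: if one fully homomorphic key encrypts the whole batch, the provider can run any efficient sighted strategy under encryption.

**Limitations.** Our bounds are asymptotic and match only up to powers of $\ln N$. The attack does not affect RESPIR with VeriSimplePIR, whose provider is committed. We realize it relative to an oracle, which rules out a better relativizing guarantee from query privacy alone. We do not claim that it can be run against a deployed PIR scheme.

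### 5.3 Conclusion

With many protected attributes, oblivious audits can outperform visible ones by a polynomial factor. Query privacy raises the exponent of $k$ from two to three, and a commitment removes that term altogether. It remains open whether the attack can be realized under standard cryptographic assumptions, and how the exponent changes for other fairness metrics.

## A Proof of Proposition 1

Let $\kappa=\sqrt e/2<1$. Generate the planted model as
$$h(x)=\operatorname{sign}(\kappa\sin u_x-\omega_x),\qquad u_x=\gamma_x+g_x,$$
where the $g_x\sim\mathcal N(0,1)$ and $\omega_x\sim\mathrm{Unif}[-1,1]$ are all independent. Given $w$, the mean of $h(x)$ is $\frac12\sin\gamma_x$, as required. With $\sigma^2=1+\alpha^2$, we have $\operatorname{Cov}(u)=\sigma^2I+\alpha^2W\succeq I$.

For a point $x$ not yet queried, let $M_t(x)$ and $\sigma^2-V_t(x)$ be the conditional mean and variance of $u_x$ given $u_{x_1},\dots,u_{x_t}$. Since $\operatorname{Cov}(u)\succeq I$,
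$$V_t(x)\le\alpha^4\sum_{s\le t}W(x,x_s)^2\le V:=\alpha^4\beta^2n .$$
Under either hypothesis, $V\le1/2$. Define
$$\nu_t=\sigma\,\frac{u_{x_t}-M_{t-1}(x_t)}{\sqrt{\sigma^2-V_{t-1}(x_t)}},\qquad D=\max_t|u_{x_t}-\nu_t| .$$
Given the past, $\nu_t\sim\mathcal N(0,\sigma^2)$. Also $|u_{x_t}-\nu_t|\le|M_{t-1}(x_t)|+V|\nu_t|$.

For fixed $x$, stop $M_t(x)$ just before $x$ is queried. This is a martingale with conditionally Gaussian increments of total variance at most $V$. Its maximum absolute value exceeds $a$ with probability at most $2e^{-a^2/(2V)}$. A union bound over the $N$ points and the $n\le N$ steps gives
$$\mathbb ED^2\lesssim V\Lambda\lesssim\varepsilon^4\Lambda^2n/r .$$

**(a)** The sighted provider answers $y_t=\operatorname{sign}(\kappa\sin\nu_t-\omega_{x_t})$. These answers are independent uniform signs.

Condition on the sequences $\nu$ and $y$. They determine $J(y)$, all the $u_{x_t}$, and $D$. Each $\omega_{x_t}$ is then uniform on an interval of length at least $1-\kappa$. Hence answer $t$ is flipped with conditional probability at most $D/(1-\kappa)$. Some checked answer is flipped with probability $\lesssim k\,\mathbb ED\lesssim\sqrt c$, which proves (1).

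**(b)** Compare the law of $(\nu_t,y_t)_{t\le n}$ in part (a) with its law under truthful answers. The only difference is that $y_t$ has conditional mean $\kappa\sin\nu_t$ in the first case and $\kappa\sin u_{x_t}$ in the second.

Signs with means $a$ and $a'$ have Kullback–Leibler divergence at most $(a-a')^2/(1-a'^2)$. By the chain rule, the total divergence is $\lesssim n\,\mathbb ED^2\lesssim c^2$. By Pinsker's inequality, the truthful answers are within total variation distance $0.1$ of uniform, which proves (1). ∎

## B Proof of Theorem 2

In all three cases, $n\le2\ell$ and $n=O(r\Lambda/\varepsilon^2)$. Our assumptions on $N$ then give $n^2/N=o(1)$ and $nr/N=o(\varepsilon^4)$. In particular, the sampled points are distinct with probability $1-o(1)$. Below, the constants hidden by $\lesssim$ do not depend on $K$, and sums run over positions outside $J$.

Write $\mu=d(h)$, $R=\|\mu\|$, $A_i=A(x_i)$ and $z_i=h(x_i)A_i-\mu$. The $z_i$ are independent and centered. Their covariance $\Gamma$ satisfies $\Gamma\preceq2I$ and $\operatorname{tr}\Gamma\le r$.

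**Truthful answers.** Let $U_h$ be the statistic computed from the true labels. Then
$$U_h=R^2+\frac2\ell\sum_i\langle\mu,z_i\rangle+\frac1{\ell(\ell-1)}\sum_{i\ne j}\langle z_i,z_j\rangle ,$$
so $\operatorname{Var}U_h\lesssim R^2/\ell+r/\ell^2$. By Chebyshev's inequality, with probability at least $0.98$,
$$|U_h-R^2|\le0.1\max(R,\varepsilon)^2.\tag{8}$$
A truthful provider with a fair model therefore passes. From now on, assume $R\ge2\varepsilon$.

**Large projections.** Any set $T$ of $r$ points satisfies
$$\sum_{x\in T}\langle A(x),\mu\rangle^2\le r(1+\delta(r))R^2\le3K_0\Lambda rR^2.$$
Hence fewer than $r$ points of $C$ violate
$$|\langle A(x),\mu\rangle|\le\sqrt{3K_0\Lambda}\,R .\tag{9}$$
With probability $1-o(1)$, none of them is sampled.

**Committed providers.** Suppose the table $g$ differs from $h$ on a fraction $\eta$ of $C$. If $\eta>4/k$, the canaries pass with probability at most $e^{-4}$. Otherwise, (9) gives
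$$\|d(g)\|\ge\langle d(g),\mu\rangle/R\ge R-\tfrac8k\sqrt{3K_0\Lambda}-2r^{3/2}/N\ge1.75\,\varepsilon .$$
Applying (8) to $g$ shows that $U>2\varepsilon^2$ with probability at least $0.98$.

**Decomposition for general providers.** Let $e_i=y_i-h(x_i)$. Let $F$ be the number of flips among all $n$ answers, and let $G$ be the event that the canaries pass. The set $J$ is independent of the queries and answers, so $\Pr(G\mid x,y)\le e^{-kF/n}$. Consequently,
$$\Pr(G,\ F>4n/k)\le e^{-4},\qquad\mathbb E[\mathbf 1_GF]\le n/k,\qquad\mathbb E[\mathbf 1_GF^2]\le(n/k)^2.\tag{10}$$

With $\chi_i=\sum_{j\ne i}\langle A_i,z_j\rangle$, we have $\ell(\ell-1)(U-U_h)=T_1+2T_2+T_3$, where
$$T_1=2(\ell-1)\sum_ie_i\langle A_i,\mu\rangle,\qquad T_2=\sum_ie_i\chi_i,\qquad T_3=\sum_{i\ne j}e_ie_j\langle A_i,A_j\rangle .$$

Suppose that $F\le4n/k$ and that the sampled points are distinct and satisfy (9). Then
$$|T_1|\lesssim\ell^2\sqrt\Lambda R/k\le\ell^2R^2/K.$$
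On a set of at most $F$ points, the least eigenvalue of $W$ is at least $-\min(1,\delta(F))\ge-2K_0\sqrt{F\Lambda/r}$. In both remaining cases $\ell\ge Kr\Lambda/(k^3\varepsilon^4)$, so
$$-T_3\lesssim F^{3/2}\sqrt{r\Lambda}\lesssim\ell^2\varepsilon^2/\sqrt K .$$

It now suffices to prove that
$$\Pr\big(G,\ F\le4n/k,\ |T_2|>0.1\,\ell(\ell-1)\varepsilon^2\big)\le0.02.\tag{11}$$
Indeed, outside events of total probability below $0.1$, either a canary fails or $U\ge0.6R^2>2\varepsilon^2$.

**Sighted providers.** When the sampled points are distinct,
$$\chi_i=\sum_{j\ne i}\big(r\,h(x_j)W(x_i,x_j)-\langle A_i,\mu\rangle\big).$$
Under independent sampling and given $x_i$, the summands on the right are independent. They lie in an interval of length $2r\beta$ and have mean $-h(x_i)r/N$. By Hoeffding's inequality and a union bound, $\max_i|\chi_i|\lesssim\Lambda\sqrt{\ell r}$ with probability $1-o(1)$. If also $F\le4n/k$, then
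$$|T_2|\lesssim(\ell/k)\Lambda\sqrt{\ell r}\le\ell^2\varepsilon^2/\sqrt K ,$$
which proves (11).

**Blind providers.** Condition on $J$ and expand
$$\mathbb E[\mathbf 1_GT_2^2]=\sum_{i,i'}\ \sum_{j\ne i,\ j'\ne i'}\mathbb E\big[\mathbf 1_G\,e_ie_{i'}\langle A_i,z_j\rangle\langle A_{i'},z_{j'}\rangle\big].\tag{12}$$
By blindness, $\mathbb E[\mathbf 1_Ge_ie_{i'}\mid x]$ depends only on the queries at positions in $J\cup\{i,i'\}$. A term therefore vanishes if $j\notin\{i',j'\}$, because $z_j$ is centered and independent of its other factors. The same holds if $j'\notin\{i,j\}$. Two kinds of term remain.

- The terms with $j=i'$ and $j'=i$ total at most $8\ell^2r$, by Cauchy–Schwarz and $\mathbb E\langle A_i,z_j\rangle^2\le2r$.
- For the terms with $j=j'$, put $\Delta=\sum_ie_iA_i$. They total
$$(\ell-2)\,\mathbb E[\mathbf 1_G\Delta^\top\Gamma\Delta]+\sum_i\mathbb E[\mathbf 1_Ge_i^2A_i^\top\Gamma A_i]\le2\ell\,\mathbb E[\mathbf 1_G\|\Delta\|^2]+8\ell r .$$

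For distinct points, $\|\Delta\|^2\le4Fr(1+\delta(F))\lesssim Fr+F^2\Lambda$. A repeated point occurs with probability at most $n^2/N$, and $\|\Delta\|^2\le4n^2r$ always. Averaging over $J$ and using (10),
$$\mathbb E[\mathbf 1_GT_2^2]\lesssim\ell^2r+\frac{\ell^3\Lambda}{k^2}+\frac{\ell^5r}N\le\Big(\frac1{K^2}+o(1)\Big)\ell^4\varepsilon^4 .$$
Markov's inequality gives (11). ∎

**Computational privacy.** Blindness was used only to cancel terms in (12). Suppose instead that the labels are retrieved by independently generated PIR queries, and that malformed replies are decoded as $+1$.

Consider a term with $j\notin\{i',j'\}$. It can be evaluated without the secret state of query $j$, and its absolute value is at most $16r^2$. If query $j$ is replaced by a query for a fixed point, its expectation becomes zero. Its true expectation is therefore $O(r^2\,\mathrm{adv})$, where $\mathrm{adv}$ bounds the advantage against query privacy of circuits whose size is that of the provider plus $\mathrm{poly}(N,\lambda)$.

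The terms with $j'\notin\{i,j\}$ are symmetric, and there are at most $\ell^4$ terms in all. The proof thus goes through whenever $\mathrm{adv}=o(\varepsilon^4/r^2)$.
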